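# Terminal-Only Aggregation for Affine Variational Inequalities: Faulty Devices and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic affine monotone variational inequalities, independent extragradient runs followed by one average attain the optimal weak-gap rate. We ask whether one communication still suffices when some devices may report arbitrary messages. It does not, even if only one device is faulty. Suppose that each of $M$ devices makes $T$ oracle calls and that at most $f$ of them are faulty, where $1\le f\le M/3$. In normalized units, put $\eta=f\sigma^2/(MT)$. We prove that the dimension-free minimax gap with one communication has order $\min\{1,\,1/T+\eta^{1/3}+(\eta/M)^{1/4}\}$. With two or more communications, it has order $\min\{1,\,1/T+\eta^{1/2}\}$. A single faulty device therefore slows terminal-only aggregation from $T^{-1/2}$ to $T^{-1/4}$, and one further communication repairs the loss. The bounds match up to absolute constants for all parameter values. The lower bounds cover arbitrary randomized algorithms with unrestricted queries and messages. The upper bound rests on a dimension-free approximate centerpoint theorem for sums of independent random vectors.

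## 1. Introduction

Monotone variational inequalities (VIs) describe convex minimization and convex–concave games through a single operator. The affine case includes quadratic objectives and bilinear games. When the operator is observed with noise, several devices can share the sampling, and one would like them to communicate as rarely as possible.

For affine operators, one communication is enough. Dvinskikh, Novoselov and Gasnikov [1] showed that the device mean of the Local Stochastic Extragradient method (Local SEG) obeys the centralized recursion exactly. Thus $M$ devices can each make $T$ calls in isolation and then average their outputs. The resulting gap has order

$$\frac{L\Omega^2}{T}+\frac{\sigma\Omega}{\sqrt{MT}},$$

where $L$ is the Lipschitz constant, $\Omega$ bounds the norm of a root, and $\sigma^2$ bounds the oracle variance. Additional communication cannot improve this rate [1, 2].

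The guarantee holds although the local outputs may be far apart. Their disagreement is harmless because it lies mostly in directions where the operator is small. The server, however, does not know these directions. A faulty device can report an ordinary-looking vector whose deviation lies in a direction where the operator is large. We ask what terminal-only aggregation can achieve in the presence of such devices.

We determine the answer up to absolute constants. With at most $f$ faulty devices, and before saturation at $L\Omega^2$, the minimax gap is

$$\frac{L\Omega^2}{T}+\left(\frac{fL\sigma^2\Omega^4}{MT}\right)^{1/3}+\left(\frac{fL^2\sigma^2\Omega^6}{M^2T}\right)^{1/4}. \tag{1}$$

Up to the factor $(f/M)^{1/3}$, the middle term is the one-round drift term of Wang and Kale [3], which [1] eliminated in the fault-free model. The last term dominates for long horizons.

**Contributions.**

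1. We prove the lower bound (1) for every randomized algorithm with one communication. The noise is additive and query independent, and the faulty set is fixed in advance. The bound holds even if the devices send their entire transcripts.
2. We attain (1) with one vector per device. For bounded $f$, the devices run ordinary SEG and only the final average changes. For general $f$, we add a preprocessing step and prove a centerpoint theorem that gains a factor $\sqrt f$ over trimming.
3. We determine the minimax rate for every larger number of communications and show that two attain it.

**Related work and scope.** The optimality of one-shot averaging for quadratic minimization is due to Woodworth et al. [4]. Byzantine stochastic minimization is studied in [5, 6]. The Byzantine-tolerant VI methods of [7, 8] communicate at every iteration and use strong or quasi-strong monotonicity. The closest one-round result is that of Yin et al. [9], who take a coordinatewise median of local minimizers of strongly convex quadratic losses. Their bound concerns parameter error and depends on the dimension. Converting a robust Euclidean estimate into an objective guarantee is known to introduce a condition number, which multistage methods can reduce [10, 11]. To our knowledge, no earlier result shows that such a loss is unavoidable for one-round oracle algorithms or determines its size.

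Our server must estimate a mean in a norm that it does not know. Estimators for a known general norm appear in [12], and direction-dependent guarantees under a moment-equivalence assumption appear in [13]. Our aggregation rule relaxes the safe area used in multidimensional Byzantine agreement [14, 15], in the spirit of dimension-free centerpoint theorems [16]. Other borrowed tools are credited where they are used.

The results concern oracle and communication complexity. The aggregation rule is a convex program indexed by $\binom Mf$ subsets, so it has polynomial size only for bounded $f$. Faulty devices are omniscient, as in [8]. Oracle draws are independent and identically distributed (i.i.d.), as in [2], which is more restrictive than the conditional moment assumption of [1].

**Organization.** Section 2 introduces the model and the method. Section 3 treats one communication, and Section 4 treats two or more. Appendix A contains the lower-bound constructions. Appendix B contains the estimates behind the upper bounds.

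## 2. Problem setting and robust Local SEG

This section specifies the fault model, the problem class, the local solver and the server's rule.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_V$ is the orthogonal projection onto a subspace $V$. We write $\bar x_S$ for the mean of $(x_m)_{m\in S}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1. Intermittent communication with faulty devices

There are $M$ devices, a trusted server without oracle access, and $R$ rounds. In each round, a device makes at most $K$ sequential oracle calls and sends a message to the server. The server then broadcasts a message or, after the last round, returns $\hat z$. Queries, messages, computation and randomization are unrestricted. We put $T=KR$. Terminal-only aggregation is the case $R=1$.

An unknown set $F$ of at most $f$ devices is faulty. This set is fixed before the run. Its members know the instance and the current states of all devices, including their random bits, and may send arbitrary messages. Throughout,

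$$1\le f\le M/3,\qquad \alpha:=f/M.$$

### 2.2. Operator, oracle, and merit function

**Assumption 2.1 (Affine monotone operator).** The operator is $G(z)=Jz+q$ on $\mathbb R^n$, with $J+J^\top\succeq0$ and $\|J\|\le L$. It has a root $z^\star$ with $\|z^\star\|\le\Omega$.

**Assumption 2.2 (Stochastic oracle).** A call at $z$ returns $\widehat G(z,\zeta)$. The draws $\zeta$ are i.i.d. across calls and devices. For every $z$,

$$\mathbb E\,\widehat G(z,\zeta)=G(z),\qquad \mathbb E\|\widehat G(z,\zeta)-G(z)\|^2\le\sigma^2.$$

We use the restricted weak gap of [1],

$$\operatorname{Gap}(x):=\sup_{\|z-z^\star\|\le\Omega}\langle G(z),x-z\rangle,$$

which is nonnegative. Algorithms know the parameters $L,\Omega,\sigma,M,f,K,R$. Define

$$\mathfrak R_R:=\sup_n\ \inf_{\text{algorithm}}\ \sup_{\text{instance},\,F,\,\text{attack}}\mathbb E\operatorname{Gap}(\hat z),\qquad \eta:=\frac{f\sigma^2}{MTL^2\Omega^2}.$$

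By rescaling, we take $L=\Omega=1$ in all algorithms and proofs. Then $\|q\|\le1$ and $\operatorname{Gap}(0)\le1$.

For a target accuracy $\epsilon\in(0,1]$, define the graph norm

$$\|x\|_*^2:=\|x\|^2+\epsilon^{-2}\|Jx\|^2,\qquad\text{so that}\qquad \|x\|\le\|x\|_*\le\sqrt2\,\|x\|/\epsilon. \tag{2}$$

With $e=x-z^\star$, monotonicity gives $\operatorname{Gap}(x)\le\|Je\|(\|e\|+1)$. Hence

$$\operatorname{Gap}(x)\le\epsilon\bigl(1+\|x-z^\star\|_*^2\bigr). \tag{3}$$

### 2.3. Local solver

Fix an integer $N\ge1/\epsilon$ and put $\gamma=1/(\epsilon N)\le1$. Given an oracle $g$, SEG starts from $z_0=0$ and uses two fresh calls per step:

$$y_t=z_t-\gamma g(z_t),\qquad z_{t+1}=z_t-\gamma g(y_t).$$

It returns $N^{-1}\sum_{t<N}y_t$. *Ordinary SEG* uses $g=\widehat G$. *SEG with intercept $\hat q$* uses

$$g(z)=\hat q+N^{-1}\widehat G(Nz,\zeta). \tag{4}$$

Given $\hat q$, this oracle has mean $Jz+\hat q+q/N$ and variance at most $\sigma^2/N^2$. Reducing noise through distant queries is a known technique for quadratic problems [17].

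### 2.4. Aggregation rule

The rule has a parameter $v\ge0$ with $\alpha v^2\le1$. For vectors $x=(x_1,\dots,x_M)$ and a set $S$ of devices, put

$$\mathcal C_S(x):=\Bigl\{\sum_m w_mx_m:\ \operatorname{supp}w\subseteq S,\ \ \sum_mw_m=1,\ \ \Bigl\|w-\frac{\mathbf 1}M\Bigr\|\le\frac{C_0}{(1+v)\sqrt M}\Bigr\}. \tag{5}$$

Here $C_0$ is a sufficiently large absolute constant, and the weights may be negative. Given reports $\tilde x$, the server returns the minimizer of smallest norm in

$$\hat z\in\operatorname*{arg\,min}_z\ \max_{|S|=M-f}\operatorname{dist}\bigl(z,\mathcal C_S(\tilde x)\bigr). \tag{6}$$

Thus the server seeks a point that every possible honest set can nearly reproduce with weights close to uniform.

## 3. Main results for terminal-only aggregation

We first bound the error of (6) in the graph norm. We then derive the weak-gap rate and state the matching lower bound.

### 3.1. Aggregation in an unknown norm

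**Theorem 3.1 (Approximate centerpoint).** Let $x_1,\dots,x_M$ be i.i.d. with mean $\mu$ and $\mathbb E\|x_m-\mu\|_*^2\le v^2$, where $\alpha v^2\le1$. Replace at most $f$ of them arbitrarily and apply (6).

(a) The output satisfies

$$\mathbb E\|\hat z-\mu\|_*^2\le C\Bigl(1+\frac{\alpha^2(v^2+v^4)}{\epsilon^2}\Bigr).$$

(b) Suppose also that $v\le1$ and $x_m=\mu+\xi_m+r_m$. Assume that the $\xi_m$ are i.i.d., and that each is a sum of independent centered vectors of norm at most $b_0$. If $\mathbb E\|\xi_m\|^2\le v^2$ and $\mathbb E\|r_m\|^2\le\delta^2$, then

$$\mathbb E\|\hat z-\mu\|_*^2\le C\Bigl(1+\frac{\alpha v^2/M+\alpha^2b_0^2+\alpha\delta^2}{\epsilon^2}\Bigr).$$

*Proof sketch.* The combinations of honest vectors allowed in (5) have bounded graph-norm error. Only the distance to these combinations is amplified by $1/\epsilon$. A trimmed mean achieves distance $O(\alpha(v+v^2))$, which gives (a). For (b), we distinguish directions by their variance. In a direction of small variance, no $2f$ untrimmed vectors are strongly aligned. In a direction of large variance, the remaining vectors vary enough to compensate for any $2f$ deletions. The complete proof is in Appendix B.3.

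### 3.2. Weak-gap rates

**Theorem 3.2 (Terminal-only upper bounds).** Let Assumptions 2.1 and 2.2 hold, and let $R=1$.

(a) Ordinary SEG followed by (6), or the output $0$ when the bound is saturated, achieves

$$\mathbb E\operatorname{Gap}(\hat z)\le CL\Omega^2\min\bigl\{1,\ 1/T+\eta^{1/3}+(f\eta/M)^{1/4}\bigr\}.$$

(b) There is an algorithm that sends one vector per device and achieves

$$\mathbb E\operatorname{Gap}(\hat z)\le CL\Omega^2\min\bigl\{1,\ 1/T+\eta^{1/3}+(\eta/M)^{1/4}\bigr\}.$$

*Proof.* Let $\epsilon$ be $C_*$ times the relevant three-term sum, where $C_*\ge6$ is a large constant. If $\epsilon>1$, return $0$. Otherwise $T\ge6$, and $N:=\lfloor T/3\rfloor$ satisfies $N\ge T/4$ and $\epsilon N\ge1$.

Put $v=C_v\sigma/(\epsilon\sqrt N)$, where $C_v\ge1$ is large in terms of the constants of Lemmas B.1 and B.2. For sufficiently large $C_*$,

$$\alpha v^2\le4C_v^2\,\eta/\epsilon^2\le\epsilon. \tag{7}$$

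For a faulty device, let $x_m$ denote the output of an independent honest run. By (3), it suffices to show $\mathbb E\|\hat z-z^\star\|_*^2\le C$.

(a) Lemma B.1 gives $\|\mu-z^\star\|_*\le C$ and $\mathbb E\|x_m-\mu\|_*^2\le v^2$. By (7), $\alpha^2v^4\le\epsilon^2$ and $\alpha^2v^2\le C\alpha\eta/\epsilon^2\le C\epsilon^2$. Theorem 3.1(a) gives the claim.

(b) If $v=0$ or $v>1$, then $\alpha^2(v^2+v^4)\le2\epsilon^2$, so the same method works. Suppose $0<v\le1$. Each device first obtains $N$ replies $Y_t$ at the origin and computes the smoothed Huber estimate

$$\hat q=\operatorname*{arg\,min}_p\sum_{t=1}^N\sqrt{\tau^2+\|Y_t-p\|^2},\qquad \tau:=\epsilon^2N/\alpha. \tag{8}$$

It then runs SEG with intercept $\hat q$, and the server applies (6). This uses $3N\le T$ calls.

We have $\tau\ge\epsilon$ and $\sigma^2/\tau\le4\eta/\epsilon^2\le4\epsilon/C_*^3$. Hence $\sigma/\tau$ is small enough for Lemma B.2. In the notation of Lemmas B.1 and B.2, an honest output is

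$$x_m=\underbrace{\Phi(\mathbb E\hat q+q/N)}_{\mu}+\underbrace{\frac1N\sum_t\Phi h(Y_t)}_{\xi_m}+\underbrace{\Phi r+\nu}_{r_m}.$$

These lemmas give

$$\|\mu-z^\star\|_*\le C+\frac C\epsilon\Bigl(\frac{\sigma^2}\tau+\frac\sigma N+\frac1N\Bigr)\le C.$$

They also verify the hypotheses of Theorem 3.1(b), with $b_0=C\tau/(\epsilon N)$ and $\delta=C\sigma/(\epsilon N)$. Finally,

$$\frac{\alpha v^2}M\le\frac{C\eta}{M\epsilon^2}\le C\epsilon^2,\qquad \alpha b_0=C\epsilon,\qquad \alpha\delta^2\le\frac{C\alpha v^2}N\le C\epsilon^2.$$

Theorem 3.1(b) completes the proof. $\square$

For comparison, suppose the server uses a standard robust mean, whose Euclidean mean squared error is $O(\alpha v^2)$ [6]. Then (2), (3) and Lemma B.1 give only the rate $1/T+\eta^{1/4}$. Table 1 collects the bounds.

**Table 1.** Expected weak gap for $L=\Omega=1$, up to constants and before saturation.

| Method or result | Faults | Communications | Rate |
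|---|---|---|---|
| Local SEG with averaging [1] | none | 1 | $1/T+\sigma/\sqrt{MT}$ |
| Local SEG with a standard robust mean | $f$ | 1 | $1/T+\eta^{1/4}$ |
| **Local SEG with (6), Theorem 3.2(a)** | $f$ | 1 | $1/T+\eta^{1/3}+(f\eta/M)^{1/4}$ |
| **Minimax, Theorems 3.2(b) and 3.3** | $f$ | 1 | $1/T+\eta^{1/3}+(\eta/M)^{1/4}$ |
| **Minimax, Theorem 4.1** | $f$ | $\ge2$ | $1/T+\eta^{1/2}$ |

### 3.3. Matching lower bound

**Theorem 3.3 (Terminal-only lower bound).** For all $L,\Omega>0$, $\sigma\ge0$, $T\ge1$ and $1\le f\le M/3$,

$$\mathfrak R_1\ge cL\Omega^2\min\bigl\{1,\ 1/T+\eta^{1/3}+(\eta/M)^{1/4}\bigr\}.$$

The hard instances have additive, query-independent noise.

*Proof sketch.* The linear part is $\epsilon I$ plus a randomly rotated skew-symmetric matrix. The root and the noise lie in the kernel of that matrix. The faulty devices draw a second rotation consistent with everything the honest devices have seen, and follow the protocol for it. Any component of the output outside the span of the honest transcripts then causes a proportional gap. Yet the output must use noisy samples to approach the root. Noise in distinct directions yields the fourth-root term. Rare noise in directions shared by about $f$ devices yields the cube-root term. Appendix A gives the full proof.

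In normalized units, the number of calls per device needed to reach a sufficiently small gap $\varepsilon$ with one communication is therefore of order

$$\frac1\varepsilon+\frac{f\sigma^2}{M\varepsilon^3}+\frac{f\sigma^2}{M^2\varepsilon^4}.$$

## 4. Limits of the terminal-only obstruction

The obstruction arises because each device solves a different noisy problem. One earlier communication lets the devices agree on a common problem.

**Theorem 4.1 (Two communications suffice).** For every $R\ge2$,

$$cL\Omega^2\min\{1,\ 1/T+\sqrt\eta\}\le\mathfrak R_R\le CL\Omega^2\min\{1,\ 1/T+\sqrt\eta\}.$$

The upper bound uses only two of the $R$ communications.

*Proof.* We use a trace version of the subset rule in [18]. It returns the mean of a set $S$ of $M-f$ reports with the smallest empirical variance $\operatorname{Var}_S$. Let $H$ be a fixed set of $M-f$ honest devices and put $B=S\cap H$, so that $|B|\ge M/3$. By Cauchy–Schwarz, the reports satisfy

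$$\|\bar x_S-\bar x_B\|=\frac1{|B|}\Bigl\|\sum_{m\in S\setminus B}(x_m-\bar x_S)\Bigr\|\le3\sqrt{\alpha\operatorname{Var}_S}.$$

The same holds with $H$ in place of $S$, so $\|\bar x_S-\bar x_H\|\le6\sqrt{\alpha\operatorname{Var}_H}$. If the honest reports are i.i.d. with variance $s^2$, the rule therefore has mean squared error at most $C\alpha s^2$.

Put $\epsilon=8(1/T+\sqrt\eta)$, and return $0$ if $\epsilon>1$. Otherwise, the devices spend $\lfloor R/2\rfloor K\ge T/3$ calls at the origin and report their sample means. The server applies the rule and broadcasts the result $\hat q$, which satisfies $\mathbb E\|\hat q-q\|^2\le C\eta$.

The devices then run SEG with this common intercept for $N=\lfloor T/4\rfloor\ge T/8$ steps, and the server applies the rule again. By Lemma B.1,

$$\mathbb E\|\hat z-\Phi(\hat q+q/N)\|^2\le\frac{C\alpha\sigma^2}{\epsilon^2N^3}\le C\epsilon^2,\qquad \mathbb E\|\Phi(\hat q+q/N)-z^\star\|_*^2\le C.$$

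Now (2) and (3) give the upper bound. The lower bound is proved in Appendix A.1. $\square$

## 5. Conclusion

Without faults, the minimax rate for affine VIs does not depend on the number of communications. With faults, one communication is polynomially worse than two, and further communications bring no improvement in order. For bounded $f$, ordinary Local SEG remains optimal among terminal-only methods once its average is replaced by (6).

Two questions remain open. The first is whether Theorem 3.2(b) can be attained in polynomial time for all $f$. The second is the rate against faulty devices that cannot read the honest transcripts, since our attack uses them.

## Appendix A. Lower-bound constructions

This appendix proves Theorem 3.3 and the lower bound of Theorem 4.1.

### A.1. Bounds valid for any number of rounds

We use the following case of [2, Theorem 3.3], obtained by taking $\rho=1$ there. Consider exact oracles and no faults. For all $M,K,R$, there is a finite dimension in which every randomized algorithm has expected gap at least $cL\Omega^2/(1+KR)$ on some instance satisfying Assumption 2.1. Consequently,

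$$\mathfrak R_R\ge c/T. \tag{9}$$

The term $\sqrt\eta$ follows from a standard rare-event argument, as in [6]. Suppose $\sigma>0$, and put $\pi=f/(4MT)$ and $\epsilon=\min\{1,\sigma\sqrt\pi\}$. On $\mathbb R$, compare the exact oracle $\epsilon z$ with the oracle $\epsilon(z-\beta/\pi)$, where $\beta$ is Bernoulli$(\pi)$. Their roots are $0$ and $1$, and both variances are at most $\sigma^2$.

For the first instance, draw $MT$ such bits in advance. With probability at least $3/4$, at most $f$ devices receive a nonzero bit. In that case, make these devices faulty and let them simulate the second oracle. The output then coincides with the fault-free output on the second instance. It is at distance at least $1/2$ from one of the roots, so the two gaps sum to at least $\epsilon/16$. Thus $\mathfrak R_R\ge c\min\{1,\sqrt\eta\}$, which together with (9) completes the proof of Theorem 4.1.

### A.2. A resampling attack

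From now on, $R=1$. Fix $\epsilon\le1/2$ and $\theta=10^{-4}$. Let $n$ be a large multiple of $4$. Let $Q$ be a skew-symmetric matrix such that $Q^\top Q$ is an orthogonal projection of rank $n/2$.

Fix a finite set $\mathcal Y\subset\ker Q$. Call a law $P$ on $\mathcal Y$ *admissible* if its variance is at most $\sigma^2$ and its mean has norm at most $\epsilon$. For an orthogonal matrix $U$, the instance $(U,P)$ has oracle

$$\widehat G(z,y)=\bigl(\epsilon I+\tfrac12UQU^\top\bigr)z-Uy,\qquad y\sim P.$$

It satisfies Assumptions 2.1 and 2.2, with $z^\star=U\,\mathbb Ey/\epsilon$.

For $e=x-z^\star$, we have

$$\operatorname{Gap}(x)=\sup_{\|u\|\le1}\bigl(\langle u,J^\top e\rangle-\epsilon\|u\|^2\bigr)\ge\theta\|J^\top e\|-\theta^2\epsilon$$

and $\|J^\top e\|^2=\epsilon^2\|e\|^2+\tfrac14\|QU^\top x\|^2$.

Suppose that an algorithm has worst-case risk at most $\theta^2\epsilon$ in dimension $n$. On every such instance and under every attack, it then satisfies

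$$\mathbb E\|\hat z-z^\star\|\le2\theta,\qquad \mathbb E\|QU^\top\hat z\|\le4\theta\epsilon. \tag{10}$$

We derive a contradiction for two choices of $\epsilon$.

For an array $\omega=(y_{m,t})\in\mathcal Y^{MT}$, let $\hat z$ be the fault-free output with these draws and a Haar-distributed $U$. Let $H$ be the span of all the draws, and let $H_F$ be the span of the draws of devices outside $F$. Define

$$d_F:=\|(P_H-P_{H_F})U^\top\hat z\|\,\mathbf 1\{\|\hat z\|\le1\},\qquad \bar d_F(\omega_{-F}):=\max_{\omega_F}\mathbb E[d_F\mid\omega].$$

Here the expectation is over $U$ and the algorithm's random bits. The subarrays $\omega_F$ and $\omega_{-F}$ contain the draws inside and outside $F$.

**Lemma A.1 (Resampling attack).** Suppose that (10) holds and that $n$ is sufficiently large in terms of $M,T,\epsilon$. Fix an admissible $P$ and a set $F$ with $|F|\le f$. If the entries of $\omega_{-F}$ are i.i.d. with law $P$, then $\mathbb E\,\bar d_F\le17\theta\epsilon$.

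*Proof.* Choose $\omega_F$ to attain the maximum, as a function of $\omega_{-F}$. A call at $z$ with draw $y$ is determined by the two products $U^\top z$ and $U(\frac12QU^\top z-y)$. Let the record $\mathcal R$ consist of $\omega$, the devices' random bits, and these products for all calls outside $F$. Let $V$ be the span of the queries and replies outside $F$. Then $\dim V\le2MT$.

Given $\mathcal R$, the map $U^\top$ is known on $V$ and is a uniformly random isometry from $V^\perp$ onto $(U^\top V)^\perp$. This is the usual conditioning property of Haar matrices [19], and it follows by induction over the products. Since $R=1$, each vector being multiplied is determined by the earlier part of the record. Revealing the image of one vector under a uniform isometry leaves a uniform isometry between the two orthogonal complements.

Let $U'$ be a conditionally independent copy of $U$ given $\mathcal R$. Then $U'$ is Haar distributed, is independent of the draws and random bits, and produces the same record. Consider the instance $(U',P)$ with faulty set $F$. The faulty devices read $\mathcal R$, sample $U$ from its conditional law, and send their messages from the fault-free run with $(U,\omega)$. The server then returns $\hat z$. By (10),

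$$\mathbb E\|QU'^\top\hat z\|\le4\theta\epsilon.$$

Condition on $\mathcal R$, $U$ and $\hat z$. Then

$$U'^\top\hat z=U^\top P_V\hat z+\operatorname{dist}(\hat z,V)\,u,$$

where $u$ is uniform on the unit sphere of $(U^\top V)^\perp$. For $n\ge8MT$,

$$\mathbb E\|Qu\|\ge\mathbb E\|Qu\|^2\ge\frac{n/2-2MT}n\ge\frac14.$$

The symmetry of $u$ and the triangle inequality give $\mathbb E\operatorname{dist}(\hat z,V)\le16\theta\epsilon$.

Put $\Pi=P_H-P_{H_F}$. Splitting $\hat z$ along $V$ and $V^\perp$ gives

$$d_F\le\operatorname{dist}(\hat z,V)+\|P_VU\Pi\|.$$

The range of $\Pi$ has dimension at most $MT$ and lies in $\ker Q\cap H_F^\perp$. Let $O$ be a uniform orthogonal transformation of the latter space, extended by the identity. Given $\omega$, replacing $U$ by $UO$ preserves the law of $U$. It also preserves every reply outside $F$, and hence $V$. Averaging the squared Frobenius norm over $O$ yields

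$$\mathbb E\|P_VU\Pi\|^2\le\frac{2(MT)^2}{n/2-MT}.$$

This is at most $\theta^2\epsilon^2$ for large $n$. $\square$

### A.3. Two noise constructions

*Proof of Theorem 3.3.* By (9), we may assume $\sigma>0$. Take orthonormal vectors $e_0,e_1,\dots,e_D,e'_1,\dots,e'_{D'}$ in $\ker Q$. In both constructions, every nonzero draw has the same coefficient $a>0$ on $e_0$. It also involves exactly one vector $e'_l$, where the *label* $l$ is uniform on $\{1,\dots,D'\}$. We choose $D'$ large and then $n$ large. In both cases,

$$\|\mathbb Ey/\epsilon-e_0/2\|\le1/24.$$

In the fault-free run, let $\mathcal G$ be the event that the labels of the nonzero draws are distinct and

$$\|P_He_0\|^2\ge\frac13,\qquad \|U^\top\hat z-e_0/2\|\le\frac1{12}.$$

By (10) and Markov's inequality, the last condition fails with probability at most $48\theta$. Labels collide with probability at most $(MT)^2/D'$.

On $\mathcal G$, we have $\|\hat z\|\le1$, and the nonzero draws $y_i$ are linearly independent. Write $P_HU^\top\hat z=\sum_iw_iy_i$. Then

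$$a\sum_iw_i=\langle U^\top\hat z,P_He_0\rangle\ge\frac16-\frac1{12}=\frac1{12}. \tag{11}$$

Also, $d_F=\operatorname{dist}(\sum_iw_iy_i,H_F)$ on $\mathcal G$. This distance is at least the norm of $\sum_iw_iy_i$ restricted to the coordinates in which all draws outside $F$ vanish.

*The fourth-root term.* We need this term only when $\eta\le M^{-3}$, since otherwise it is at most $\eta^{1/3}$. Put

$$\epsilon=(\eta/M)^{1/4}\le1/M,\qquad y=\tfrac\epsilon2e_0+\sigma e'_l.$$

This law is admissible for large $D'$. We have $\sigma^2/(MT)\le\eta\le\epsilon^3\le\epsilon^2/3$. When the labels are distinct, projecting $e_0$ onto the mean of all draws gives

$$\|P_He_0\|^2\ge\frac{\epsilon^2/4}{\epsilon^2/4+\sigma^2/(MT)}\ge\frac13.$$

Hence $\mathbb P(\mathcal G)\ge1/2$.

Let $|F|=f$, and let $w_F$ collect the $fT$ coefficients of the draws of $F$. On $\mathcal G$, the label coordinates give $d_F\ge\sigma\|w_F\|\ge\sigma\|w_F\|_1/\sqrt{fT}$. By (11), the average of this bound over all such $F$ is at least

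$$\frac{\sigma\alpha}{6\epsilon\sqrt{fT}}=\frac{\sqrt{\eta/M}}{6\epsilon}=\frac\epsilon6.$$

Lemma A.1 now gives $\epsilon/12\le17\theta\epsilon$, a contradiction. Thus $\mathfrak R_1\ge\theta^2(\eta/M)^{1/4}$.

*The cube-root term.* Put

$$D=\max\{576,\lceil2\eta^{-1/3}\rceil\},\qquad \epsilon=\frac1D,\qquad \pi=\frac f{2MT}.$$

It suffices to prove $\mathfrak R_1\ge c\epsilon$. If $D>6T$, this follows from (9). Otherwise $p:=\pi D\le1$, and we put $a=\epsilon/(2p)$.

Let $y=0$ with probability $1-p$. With probability $p$, let

$$y=a(e_0+e_j+e'_l),$$

where the *cluster* $j$ is uniform on $\{1,\dots,D\}$ and independent of $l$. Call this law $P$. For $D'\ge D$,

$$\mathbb E\|y\|^2=3pa^2=\frac{3\epsilon^3\sigma^2}{2\eta}\le\sigma^2,\qquad \|\mathbb Ey/\epsilon-e_0/2\|\le D^{-1/2}\le\frac1{24}.$$

So $P$ is admissible. Let $P_j$ be $P$ conditioned on avoiding cluster $j$. Under $P_j$, a draw is nonzero with probability $\pi(D-1)/(1-\pi)\le p$. Its second moment is thus at most $\sigma^2$, and its mean has norm at most $\sqrt3pa<\epsilon$. So $P_j$ is admissible too.

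A single nonzero draw ensures $\|P_He_0\|^2\ge1/3$, and all draws vanish with probability at most $e^{-fD/2}$. Let $F_j$ be the set of devices that draw cluster $j$. Its size is binomial with mean at most $f/2$, so Chebyshev's inequality gives $\mathbb P(|F_j|\ge f)\le2/f$. We add to $\mathcal G$ the condition

$$\#\{j:|F_j|\ge f\}\le20D/f,$$

which fails with probability at most $1/10$. We still have $\mathbb P(\mathcal G)\ge1/2$. Call cluster $j$ *light* if $|F_j|\le f$ and *heavy* otherwise. We bound the two contributions to (11) separately.

On $\mathcal G$, the coordinate $e_j$ gives $a\,|\sum_{i\text{ in cluster }j}w_i|\le d_{F_j}$. Given $F_j=F$, the draws outside $F$ are i.i.d. with law $P_j$. Lemma A.1 therefore gives

$$\mathbb E\bigl[d_{F_j}\mathbf 1\{|F_j|\le f\}\bigr]\le17\theta\epsilon.$$

Summing over $j$, the light clusters contribute at most $17\theta$ to $\mathbb E[\mathbf 1_{\mathcal G}\,a\sum_iw_i]$.

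For the heavy clusters, let $\mathcal J_m$ be the set of clusters drawn by at least $f$ devices other than $m$. It depends only on $\omega_{-\{m\}}$. Let $E_{m,t}$ be the event that $|\mathcal J_m|\le20D/f$ and the draw $(m,t)$ belongs to a cluster in $\mathcal J_m$. Then

$$\mathbb P(E_{m,t}\mid\omega_{-\{m\}})\le\frac{20\pi D}f=\frac{10D}{MT}.$$

On $\mathcal G$, every draw $(m,t)$ in a heavy cluster satisfies $E_{m,t}$, and its label coordinate gives $a|w_{m,t}|\le d_{\{m\}}$. By Lemma A.1, the heavy clusters contribute at most

$$\sum_{m,t}\mathbb E\bigl[\bar d_{\{m\}}\mathbf 1_{E_{m,t}}\bigr]\le10D\cdot17\theta\epsilon=170\theta.$$

Now (11) gives $1/24\le187\theta$, a contradiction. Hence $\mathfrak R_1\ge c\min\{1,\eta^{1/3}\}$. Taking the largest of the three lower bounds proves the theorem. $\square$

## Appendix B. Estimates for the upper bounds

### B.1. SEG in the graph norm

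**Lemma B.1.** Run SEG with an oracle of mean $Jz+p$, whose errors are conditionally centered with conditional second moment at most $\sigma_1^2$. The output equals $\Phi p+\nu$, where the matrix $\Phi$ depends only on $J,\epsilon,N$ and $\mathbb E\nu=0$. For every $p$,

$$\|\Phi p\|_*\le\frac{C\|p\|}\epsilon,\qquad \|\Phi q-z^\star\|_*\le C,\qquad \mathbb E\|\nu\|_*^2\le\frac{C\sigma_1^2}{\epsilon^2N}.$$

*Proof.* Put $\Gamma=I-\gamma J+\gamma^2J^2$. For $y=(I-\gamma J)z$,

$$\|\Gamma z\|^2=\|z\|^2-2\gamma\langle Jy,y\rangle+\gamma^2\|J(y-z)\|^2-\|y-z\|^2\le\|z\|^2.$$

Let $\Delta_t,\Delta_{t+1/2}$ be the oracle errors and let $x$ be the output. Then

$$z_{t+1}=\Gamma z_t-\gamma(I-\gamma J)p+\gamma^2J\Delta_t-\gamma\Delta_{t+1/2},$$

$$y_t=(I-\gamma J)z_t-\gamma(p+\Delta_t),\qquad Jx+p=-\epsilon z_N-\frac1N\sum_t\Delta_{t+1/2}.$$

These relations are linear in $p$ and the errors, which defines $\Phi$ and $\nu$.

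Without errors, $\|z_t\|\le2\|p\|/\epsilon$. Hence $\|x\|\le5\|p\|/\epsilon$ and $\|Jx\|\le3\|p\|$. If also $p=q$, then $z_t-z^\star=-\Gamma^tz^\star$. Hence $\|x-z^\star\|\le2$ and $\|J(x-z^\star)\|\le2\epsilon$.

For $p=0$, orthogonality of the errors gives $\mathbb E\|z_t\|^2\le2N\gamma^2\sigma_1^2=2\sigma_1^2/(\epsilon^2N)$. Substituting this into the formulas for $y_t$ and $Jx$ proves the last bound. $\square$

### B.2. Linearization of the intercept estimate

The next lemma is a dimension-free form of the classical expansion of a location M-estimator [20].

**Lemma B.2.** Let $Y_1,\dots,Y_N$ be i.i.d. with mean $q$ and variance at most $\sigma^2$. Let $\hat q$ minimize the objective in (8) for some $\tau>0$ with $\sigma\le c\tau$. Then

$$\hat q=\mathbb E\hat q+\frac1N\sum_th(Y_t)+r$$

for a deterministic function $h$ with $\mathbb Eh(Y_t)=0$, and

$$\|h\|\le C\tau,\qquad \mathbb E\|h(Y_t)\|^2\le C\sigma^2,\qquad \mathbb E\|r\|^2\le\frac{C\sigma^2}{N^2},\qquad \|\mathbb E\hat q-q\|\le C\Bigl(\frac{\sigma^2}\tau+\frac\sigma N\Bigr).$$

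*Proof.* Rescale so that $\tau=1$. Put $a(y)=(1+\|y\|^2)^{-1/2}$ and $\psi(y)=a(y)y$. Then $\|\psi(y)\|\le\min\{1,\|y\|\}$ and $\|\psi(y)-y\|\le\|y\|^2$. The derivative $\psi'(y)=aI-a^3yy^\top\succeq a^3I$ is $C$-Lipschitz.

Suppose that a probability measure gives mass at least $1/2$ to the unit ball around $p_0$. The corresponding averaged objective is $(1/23)$-strongly convex on that ball, because $\frac12 5^{-3/2}>\frac1{23}$. If its gradient at $p_0$ has norm $t<1/23$, its minimizer therefore lies within $23t$ of $p_0$.

Apply this observation to the law of $Y_1$ at $p_0=q$. The population minimizer $p^\star$ satisfies $\|p^\star-q\|\le23\sigma^2$. With $X_t=Y_t-p^\star$, we have

$$\mathbb E\psi(X_t)=0,\qquad \mathbb E\|X_t\|^2\le2\sigma^2,\qquad H:=\mathbb E\psi'(X_t)\succeq I/23.$$

The function $h(Y_t)=H^{-1}\psi(X_t)$ has the required bounds. Let $g$ and $\widehat H$ be the sample means of $\psi(X_t)$ and $\psi'(X_t)$. Put $d=\hat q-p^\star$ and $r_0=d-H^{-1}g$. It suffices to prove $\mathbb E\|r_0\|^2\le C\sigma^2/N^2$ and take $r=r_0-\mathbb Er_0$.

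Let $E$ be the event that at most $N/50$ of the $X_t$ have norm above $1/50$. On $E$, we have $\|g\|\le1/25$, so the observation gives $\|d\|\le23\|g\|$. Taylor expansion of the optimality condition gives $\|g-\widehat Hd\|\le C\|d\|^2$. Hence, on $E$,

$$\|r_0\|\le C\bigl(\|\widehat H-H\|+\|g\|\bigr)\|g\|\le C\Bigl\|\frac1N\sum_t\Xi_t\Bigr\|\,\|g\|.$$

Here $\Xi_t$ is the centered version of $\bigl(a(X_t),\,a(X_t)^3X_tX_t^\top,\,\psi(X_t)\bigr)$, with the Frobenius norm on the matrix component. It satisfies $\|\Xi_t\|\le4$. Expand the square of the last product as a sum over four indices. Terms in which some index occurs exactly once have mean zero. At most $3N^2$ terms remain, each with expectation at most $C\sigma^2/N^4$. Thus $\mathbb E[\|r_0\|^2\mathbf 1_E]\le C\sigma^2/N^2$.

Outside $E$, the average $u=N^{-1}\sum_t\|X_t\|$ is at least $1/2500$. Comparing the objective at $\hat q$ and at $p^\star$ gives $\|d\|\le1+2u$, so $\|r_0\|\le Cu$. The event $E^c$ requires more than $N/50-1$ of $X_2,\dots,X_N$ to have norm above $1/50$. Each does so with probability at most $1/100$. By symmetry, independence and Hoeffding's inequality,

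$$\mathbb E[u^2\mathbf 1_{E^c}]\le\mathbb E[\|X_1\|^2\mathbf 1_{E^c}]\le C\sigma^2e^{-cN}\le C\sigma^2/N^2.\qquad\square$$

### B.3. Proof of the centerpoint theorem

We use the Hoeffding, Bennett, bounded-differences, symmetrization and contraction inequalities [21], together with the Berry–Esseen theorem.

*Proof of Theorem 3.1.* In part (a), put $\xi_m=x_m-\mu$ and $r_m=0$.

*Step 1: reduction to a common point.* Put $k=\lfloor M/(6(1+v)^2)\rfloor$. Let $A$ index the $M-k$ smallest norms $\|\xi_m\|$, and let $\ell$ be the largest of these norms. Then

$$\ell^2\le\frac1{k+1}\sum_m\|\xi_m\|^2\le\frac{6(1+v)^2}M\sum_m\|\xi_m\|^2. \tag{12}$$

For the uncorrupted vectors, define

$$\rho:=\max_{|S|\ge M-2f}\operatorname{dist}\bigl(\bar x_A,\mathcal C_S(x)\bigr).$$

Every set of $M-f$ reports contains at least $M-2f$ unchanged ones. The objective in (6) is therefore at most $\rho$ at $\bar x_A$, and hence also at $\hat z$. Taking a set of $M-f$ unchanged reports, we find weights $w$ as in (5) with $\|\hat z-\sum_mw_mx_m\|\le\rho$. By (2) and Cauchy–Schwarz,

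$$\|\hat z-\mu\|_*\le\Bigl\|\frac1M\sum_m(x_m-\mu)\Bigr\|_*+\frac{C_0}{1+v}\Bigl(\frac1M\sum_m\|x_m-\mu\|_*^2\Bigr)^{1/2}+\frac{\sqrt2\rho}\epsilon.$$

Since $v^2/M\le\alpha v^2\le1$, it follows that

$$\mathbb E\|\hat z-\mu\|_*^2\le C\bigl(1+\mathbb E\rho^2/\epsilon^2\bigr). \tag{13}$$

*Step 2: uniform weights.* For $|S|\ge M-2f$, put $B=A\cap S$, so that $|B|\ge M/6$. Let $w^A,w^B$ be the uniform weights on $A$ and $B$. Since $\alpha(1+v)^2\le3$,

$$\Bigl\|w^B-\frac{\mathbf 1}M\Bigr\|^2\le\frac{6(k+2f)}{M^2}\le\frac{37}{(1+v)^2M},\qquad \|w^A-w^B\|^2\le\frac{C\alpha}M. \tag{14}$$

Thus $w^B$ is allowed in (5). Moreover,

$$\bar\xi_A-\bar\xi_B=\frac1{|B|}\sum_{m\in A\setminus S}(\xi_m-\bar\xi_A),\qquad \|\bar\xi_A-\bar\xi_B\|\le24\alpha\ell. \tag{15}$$

Together with (12) and (13), this proves (a).

For (b), put $b=b_0+360v/\sqrt f$. We use weights $w^B+\beta$, where

$$\operatorname{supp}\beta\subseteq S,\qquad \sum_m\beta_m=0,\qquad \|\beta\|\le C\sqrt{\alpha/M}. \tag{16}$$

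Since $v\le1$, these weights are allowed in (5) for large $C_0$. By (14), the remainders add at most $C\sqrt{\alpha/M}\,(\sum_m\|r_m\|^2)^{1/2}$ to the distance, uniformly in $S$. This quantity has second moment at most $C\alpha\delta^2$. Since $\alpha^2v^2/f=\alpha v^2/M$, it remains to prove

$$\mathbb E\max_S\min_\beta\Bigl\|\bar\xi_A-\bar\xi_B-\sum_m\beta_m\xi_m\Bigr\|^2\le C\alpha^2b^2. \tag{17}$$

If $b\ge v$, this follows from (12) and (15) with $\beta=0$. Assume $b<v$. We have $\mathbb P(\|\xi_m\|>7v)\le1/49$ and $k\ge\lfloor M/24\rfloor$. By Hoeffding's inequality, $\ell\le7v$ with probability at least $1-e^{-cM}$.

Let $\Sigma$ be the covariance matrix of $\xi_m$, and put

$$\varsigma(u)^2=u^\top\Sigma u,\qquad s^2=C_1\sqrt\alpha\,b^2,\qquad C_1=180^2.$$

*Step 3: small subsets are weakly aligned.* Put $W=(I+\Sigma/s^2)^{-1/2}$. For $\|u\|\le1$, the variable $\langle u,W\xi_m\rangle$ is a sum of independent centered terms bounded by $b$, and its variance is at most $s^2$. With $\lambda=\log(1/\alpha)/(2b)$, Bennett's bound gives

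$$\mathbb E\,e^{\lambda\langle u,W\xi_m\rangle}\le\exp\bigl(s^2b^{-2}e^{\lambda b}\bigr)=e^{C_1}.$$

Fix $I=\{m_1<\dots<m_j\}$ with $j\le2f$. Put $X_i=W\sum_{h\le i}\xi_{m_h}$ and $\Psi_i=(\|X_i\|^2+f^2b^2)^{1/2}$. Concavity of the square root gives

$$\Psi_i\le\Psi_{i-1}+\Bigl\langle\frac{X_{i-1}}{\Psi_{i-1}},W\xi_{m_i}\Bigr\rangle+\frac{\|\xi_{m_i}\|^2}{2fb}.$$

Let $Z_I$ be the sum of these inner products. Successive conditioning gives $\mathbb Ee^{\lambda Z_I}\le e^{2C_1f}$. There are at most $(e/(2\alpha))^{2f}$ sets $I$, and $\alpha\le1/3$. For a large constant $C_2$, therefore,

$$\mathbb P\Bigl(\max_IZ_I>C_2fb\Bigr)\le\Bigl(\frac e{2\alpha}\Bigr)^{2f}e^{2C_1f}\alpha^{C_2f/2}\le e^{-f}.$$

Suppose that $\max_IZ_I\le C_2fb$ and $\ell\le7v$. Since $v^2\le fb^2$, every $I\subseteq A$ with $|I|\le2f$ satisfies $\|W\sum_{m\in I}\xi_m\|\le Cfb$. Averaging over the subsets of size $f$ gives $\|W\bar\xi_A\|\le Cb$. The identity in (15) then gives $\|W(\bar\xi_A-\bar\xi_B)\|\le C\alpha b$. Consequently, for all $S$ and all unit vectors $u$,

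$$\langle\bar\xi_A-\bar\xi_B,u\rangle\le C\alpha b\max\{1,\varsigma(u)/s\}. \tag{18}$$

*Step 4: variability survives deletions.* Put $\phi(y)=\min\{1,y^2/b^2\}$. Let $X=\langle\xi_m,u\rangle$, where $\|u\|\le1$ and $\varsigma(u)=s$. We claim that

$$\mathbb E\phi(X-a)\ge\tfrac32\sqrt\alpha\qquad\text{for every }a\in\mathbb R. \tag{19}$$

If $\sqrt\alpha>1/36$, then $s\ge30b$. The Berry–Esseen theorem gives $\mathbb P(|X-a|<b)\le3b/s\le1/10$. This proves (19), because $\frac32\sqrt\alpha<\frac9{10}$.

If $\sqrt\alpha\le1/36$, let $X'$ be an independent copy of $X$ and put $Y=(X-X')/b$. Then $t:=\mathbb EY^2=2C_1\sqrt\alpha$ and $\mathbb EY^4\le3t^2+t$. Subadditivity of $\sqrt\phi$ and Cauchy–Schwarz give

$$4\,\mathbb E\phi(X-a)\ge\mathbb E\frac{Y^2}{1+Y^2}\ge\frac{t^2}{\mathbb E(Y^2+Y^4)}\ge\min\Bigl\{\frac t4,\frac16\Bigr\}\ge6\sqrt\alpha.$$

This proves (19) in the second case.

Next, consider

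$$\Delta:=\sup_{\|u\|\le1,\ |a|\le8v}\Bigl[\mathbb E\phi(\langle\xi_1,u\rangle-a)-\frac1M\sum_m\phi(\langle\xi_m,u\rangle-a)\Bigr].$$

The function $\phi$ is $(2/b)$-Lipschitz. Symmetrization and contraction give $\mathbb E\Delta\le36v/(b\sqrt M)\le\sqrt\alpha/10$. Since $0\le\phi\le1$, the bounded-differences inequality gives $\Delta\le\sqrt\alpha/5$ with probability at least $1-e^{-f/50}$.

Suppose that this bound holds and that $\ell\le7v$. For $u$ as in (19), $|a|\le8v$ and $|S|\ge M-2f$,

$$\sum_{m\in S}(\langle\xi_m,u\rangle-a)^2\ge Mb^2\Bigl(\frac{13}{10}\sqrt\alpha-2\alpha\Bigr)\ge\frac{Mb^2\sqrt\alpha}{10}.$$

The final bound also holds for $|a|>8v$, because each of the at least $M/6$ indices in $B$ then contributes at least $b^2$.

Now let $u$ be a unit vector with $\varsigma(u)\ge s$. Applying the bound to $su/\varsigma(u)$ gives

$$h_S(u):=\min_a\Bigl(\sum_{m\in S}(\langle\xi_m,u\rangle-a)^2\Bigr)^{1/2}\ge c\,\alpha^{1/4}\sqrt M\,b\,\frac{\varsigma(u)}s. \tag{20}$$

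*Step 5: duality.* With probability at least $1-3e^{-cf}$, both (18) and (20) hold. On this event, for all $S$ and all unit vectors $u$,

$$\langle\bar\xi_A-\bar\xi_B,u\rangle\le C\alpha b+C\sqrt{\alpha/M}\;h_S(u).$$

The function $h_S$ is the support function of the compact convex set

$$\Bigl\{\sum_{m\in S}\beta_m\xi_m:\ \sum_{m\in S}\beta_m=0,\ \|\beta\|\le1\Bigr\}.$$

By separation, for each $S$ some $\beta$ satisfying (16) makes the norm in (17) at most $C\alpha b$.

Outside this event, take $\beta=0$. We have $\mathbb E\|\xi_m\|^4\le3v^4+b^2v^2\le4v^4$, so (12) gives $\mathbb E\ell^4\le Cv^4$. By (15) and Cauchy–Schwarz, the contribution to (17) is at most

$$C\alpha^2v^2e^{-cf/2}\le C\alpha^2v^2/f\le C\alpha^2b^2.$$

This proves (17), and (13) gives part (b). $\square$

## References

1. D. M. Dvinskikh, K. A. Novoselov, A. V. Gasnikov. Federated affine variational inequalities: exact averaging and complexity limits. arXiv:2611.02598, 2026.
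2. K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.
3. G. Wang, S. Kale. Faster rates for federated variational inequalities. Preprint, 2026. Bound quoted from [1, Table 1].
4. B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.
5. D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
6. S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
7. A. Adibi, A. Mitra, G. J. Pappas, H. Hassani. Distributed statistical min-max learning in the presence of Byzantine agents. IEEE CDC, 2022.
8. N. Tupitsa et al. Byzantine-tolerant methods for distributed variational inequalities. NeurIPS, 2023.
9. D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.
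10. D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
11. D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. JMLR, 2021.
12. G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. arXiv:1806.06233, 2018.
13. G. Lugosi, S. Mendelson. Multivariate mean estimation with direction-dependent accuracy. arXiv:2010.11921, 2020.
14. H. Mendes, M. Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. STOC, 2013.
15. N. H. Vaidya, V. K. Garg. Byzantine vector consensus in complete graphs. PODC, 2013.
16. K. Adiprasito, I. Bárány, N. H. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom., 2020.
17. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
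18. Y. Allouah et al. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.
19. S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. IEEE Trans. Inform. Theory, 2019.
20. P. J. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
21. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
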